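\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\mI}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}

\title{The Capacity Region of the Noisy Binary Dirty Multiaccess Channel with Uniform States, Each Known to One Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
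We study a multiaccess channel (MAC) in which the modulo-2 sum of the inputs and of independent uniform binary states passes through a binary-input output-symmetric channel. Each state is known non-causally to one encoder, and the remaining encoders are uninformed. The messages are independent and the inputs have Hamming weight constraints. We determine the capacity region for any number of encoders, any positive constraints, and any such symmetric channel. It is optimal to remove the states during a fraction of the time and to keep all encoders silent otherwise. With one informed and one uninformed encoder, the inner bound of Kotagiri and Laneman is therefore tight for these channels, while the genie-aided outer bounds can overestimate the rate of the uninformed encoder by an unbounded factor. The main step is a converse that extracts a fraction of state-free time from an arbitrary code.

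We also determine the capacity region of the noiseless two-encoder binary MAC in which both encoders know the same uniform state. When both weight constraints lie strictly between $0$ and $1/2$, this region is strictly smaller than that of the channel without state.
\end{abstract}

\section{Introduction}
Several encoders send independent messages to one decoder over a binary MAC with additive interference. Each \emph{informed} encoder knows one interference sequence, its state, before transmission begins. The \emph{uninformed} encoders and the decoder know none of the states. The inputs and the states are added modulo 2, and the decoder observes the sum through a noisy symmetric channel. The states are uniform, so nothing gets through unless the informed encoders spend their limited input weight to put structure into the interference. The aim of this paper is to find exactly which rates that structure can support.

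\subsection{Motivation}
Kotagiri and Laneman \cite{KL} studied the MAC with state known to some encoders as a model of information embedding and of cognitive radio. They gave a Gel'fand--Pinsker inner bound and showed that an informed encoder can help an uninformed one, even against very strong interference. They proved their bound tight for the noiseless binary MAC with two encoders and uniform state. They left its optimality open in general, for want of outer bounds.

Noise creates a conflict that the noiseless example does not have. An informed encoder with a small weight budget maximizes the total rate by spending the budget in a short burst. The uninformed encoders would prefer a long period without interference. Many compromises are possible. The informed encoder could cancel the state partially, describe it to the decoder, or remove it at times that depend on the state itself, and it could do any of these with a multi-letter strategy. A converse has to account for all of them.

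\subsection{Background}
The single-user problem was solved by Gel'fand and Pinsker \cite{GP}. Costa \cite{Costa} showed that known Gaussian interference costs nothing, and the same holds for the Gaussian MAC when all encoders are informed \cite{GP2,KSS}. Dirty paper coding (DPC) over a binary symmetric channel does incur a loss, and for small budgets it requires time sharing with silence \cite{BCW,PCR,ZSE}.

For the MAC with one informed encoder, the capacity region is known if that encoder also knows the other message \cite{SSV}. With independent messages, most work concerns the Gaussian channel and its \emph{helper problem}, in which the informed encoder has no message \cite{PZEK,Sun,YLSP}. The work closest to ours in method is that of Yang, Liang, Shamai and Poor \cite{YLSP}, who found the Gaussian sum capacity and corner points. They compare the channel with a less noisy one, and they use the transportation bounds on entropy differences of Polyanskiy and Wu \cite{PW}. We use both ideas. Our measure of structure in the interference is built from extrinsic bit estimates, as in the theory of generalized EXIT functions \cite{MMRU}.

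In the binary case, Philosof and Zamir \cite{PZ} solved the noiseless doubly dirty MAC, in which each of two encoders knows its own state, by linear coding. Philosof, Zamir and Erez \cite{PZE} gave further capacity formulas for two-encoder binary channels, both doubly dirty and with a single informed encoder. For noisy binary channels with uninformed encoders, the outer bounds known to us are genie-aided: either the states are given to the decoder, or the messages are given to an informed encoder. We claim no novelty at parameters where those bounds are already tight.

Khina, Philosof, Erez and Zamir \cite{KPEZ} considered two binary encoders that know a common state. They found the sum capacity and an inner bound on the region. Farsani and Marvasti \cite{FM} asked whether, on a deterministic MAC, state at the encoders is as good as state at the decoder as well.

\subsection{Main Contributions and Organization of the Paper}
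Theorem~\ref{thm:main} gives the capacity region when the states are uniform and each is known to one encoder. It allows any number of informed and uninformed encoders and any binary-input output-symmetric channel. It places no restriction on the noise level or on the size of the positive weight budgets. The coding scheme adapts the linear scheme of \cite{PZ}, and the contribution is the converse. With two encoders, the theorem shows that the inner bound of \cite{KL} is tight for these channels, and it solves their helper problem.

Theorem~\ref{thm:common} gives the capacity region for the model of \cite{KPEZ} in the noiseless case. It is optimal for the two encoders to take turns using the state. The region is in general smaller than the state-free region, which answers the question of \cite{FM} in the negative for channels with input constraints. When a state is shared and there is noise, we determine the tradeoff between the uninformed rates and the \emph{total} informed rate, but not the individual informed rates.

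Section~\ref{sec:def} defines the model. Section~\ref{sec:private} treats the noisy case with private states, and Section~\ref{sec:common} treats the noiseless case with a common state. Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Notations and Definitions}\label{sec:def}
Logarithms are natural and rates are in nats. We write $h$ for the binary entropy function, $a*b=a(1-b)+b(1-a)$, and $x^+=\max\{x,0\}$. The sequence $T^n$ without its $i$th entry is $T_{\sim i}$. For $-1\le x\le1$, let
\[
\eta(x)=\ln2-h\Big(\frac{1-x}{2}\Big)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)} .
\]
Then $\eta'(x)=\frac12\ln\frac{1+x}{1-x}$, and
\begin{equation}\label{eq:tangent}
\eta(\beta)+(1-\beta)\eta'(\beta)=\ln(1+\beta),\qquad 0\le\beta<1 .
\end{equation}

The informed encoders form a finite nonempty set $\cI$, and the uninformed encoders form a finite set $\cU$. Encoder $j\in\cI$ knows the state $S_j^n$. All state bits are independent and Bernoulli$(1/2)$. At time $i$ the decoder observes $(Y_i,A_i)$, where
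\begin{equation}\label{eq:channel}
Y_i=\bigoplus_{k\in\cI\cup\cU}X_{k,i}\ \oplus\ \bigoplus_{j\in\cI}S_{j,i}\ \oplus\ Z_i .
\end{equation}
The pairs $(A_i,Z_i)$ are i.i.d.\ and independent of the states and messages. The reliability $A$ has an arbitrary law on $[0,1]$, and $\Pr(Z=1\,|\,A)=(1-A)/2$.

Every memoryless binary-input output-symmetric channel is equivalent to one of this form \cite[Ch.~4]{RU}, including antipodal signaling in Gaussian noise. The binary symmetric channel (BSC) with crossover probability $\epsilon$ has $A=1-2\epsilon$, and the erasure channel has $A\in\{0,1\}$. Put
\[
\phi(x)=\E\,\eta(Ax),\qquad C=\phi(1).
\]
The number $C$ is the capacity of the symmetric channel. We assume $C>0$, since otherwise all rates are zero. The function $\phi$ is even, convex, at most $\eta$, and strictly increasing on $[0,1]$.

\begin{definition}
Fix budgets $p_k>0$ for $k\in\cI\cup\cU$. In a code of length $n$ and rates $\bR=(R_k)$, the messages $W_k$ are independent and uniform on sets of size $\lceil e^{nR_k}\rceil$. Encoder $j\in\cI$ maps $(W_j,S_j^n)$ to $X_j^n$, and encoder $k\in\cU$ maps $W_k$ to $X_k^n$. Every codeword of encoder $k$ has at most $np_k$ ones. The decoder estimates all messages from $(Y^n,A^n)$. The capacity region $\cC$ is the closure of the set of $\bR$ for which the average error probability can be made to tend to zero.
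\end{definition}

We write $R(\cB)=\sum_{k\in\cB}R_k$ and $R_\Sigma=R(\cI\cup\cU)$. The rates and budgets of the uninformed encoders form the vectors $\bR_\cU$ and $\bp_\cU$.

\begin{definition}\label{def:clean}
For $\bq\in[0,\infty)^{\cU}$, let $\cC_0(\bq)$ be the set of $\br\in[0,\infty)^{\cU}$ satisfying
\begin{equation}\label{eq:clean}
r(\cB)\le C-\E\,\phi\Big(\prod_{k\in\cB}(1-2a_k)\Big)\qquad\text{for all }\cB\subseteq\cU,
\end{equation}
for some finitely supported random vector $\ba\in[0,1/2]^{\cU}$ with $\E a_k\le q_k$ for all $k$.
\end{definition}

By the MAC coding theorem with input costs \cite[Ch.~4]{EK}, $\cC_0(\bq)$ is the capacity region of the uninformed encoders when they use the channel alone, without states and with budgets $\bq$. The set $\{(\br,\bq):\br\in\cC_0(\bq)\}$ is convex. It is also closed, because the convex hull of a compact subset of a Euclidean space is compact.

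\section{Noisy Case with Private States}\label{sec:private}

\subsection{The Capacity Region}

\begin{definition}
Let $p=\min_{j\in\cI}p_j$, and for $0<\theta\le1$ let
\[
F(\theta)=\theta\big[C-\eta\big((1-2p/\theta)^+\big)\big].
\]
Let $\cR$ be the set of nonnegative $\bR$ such that, for some $\theta\in(0,1]$,
\begin{subequations}\label{eq:region}
\begin{align}
\bR_\cU&\in\theta\,\cC_0(\bp_\cU/\theta),\label{eq:regionA}\\
R_\Sigma&\le F(\theta).\label{eq:regionB}
\end{align}
\end{subequations}
\end{definition}

\begin{theorem}\label{thm:main}
For the channel \eqref{eq:channel}, with independent uniform states each known non-causally to one encoder, $\cC=\cR$.
\end{theorem}

\noindent\textbf{Proof:} Achievability is proved in Appendix~\ref{app:ach}. The converse is proved in Appendix~\ref{app:conv} from Propositions~\ref{prop:sum} and \ref{prop:un} below.

\noindent\textit{Remarks:}
\begin{itemize}
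\item The parameter $\theta$ is the fraction of time in which the encoders are active. During that time the uninformed encoders may use any good code for the state-free MAC.
\item The scheme works for any state distribution. The converse uses only the expected weights of the codewords.
\item With $\beta=(1-2p/\theta)^+$, identity \eqref{eq:tangent} gives
\begin{equation}\label{eq:F}
F(\theta)=2p\,\eta'(\beta)+\theta\,[C-\ln(1+\beta)],\qquad F'(\theta)=C-\ln(1+\beta).
\end{equation}
Hence $F$ has the unique maximizer
\[
\theta^*=\min\{1,p/p^*\},\qquad p^*=1-e^C/2,
\]
where $\theta^*=1$ if $p^*=0$. The two genie-aided outer bounds are
\begin{equation}\label{eq:genie}
\bR_\cU\in\cC_0(\bp_\cU),\qquad R_\Sigma\le F(\theta^*).
\end{equation}
They take $\theta=1$ in \eqref{eq:regionA} and $\theta=\theta^*$ in \eqref{eq:regionB}. The theorem says that one value of $\theta$ must serve in both.
\end{itemize}

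\begin{corollary}\label{cor:shared}
Suppose instead that there is a single uniform state, known to every encoder in $\cI$. As $\bR$ ranges over the capacity region, $(R(\cI),\bR_\cU)$ ranges over the region of Theorem~\ref{thm:main} for one informed encoder with budget $P=\sum_{j\in\cI}p_j$.
\end{corollary}

\noindent\textbf{Proof:} For the converse, merge the informed encoders into one that sends the sum of their codewords. That sum has at most $nP$ ones. For achievability, give encoder $j$ a segment of length $\lfloor np_j/P\rfloor$. In this segment it acts as the only informed encoder, with budget $P$, and the other informed encoders are silent.

\subsection{Two Entropy Inequalities}
An arbitrary code has no designated active times. We replace them by a measure of how well each bit of the residual interference can be predicted from noisy observations of the other bits.

Let $(\Omega,S^n,V^n)$ take finitely many values and be independent of $(A^n,Z^n)$. Assume that $S^n$ is uniform on $\{0,1\}^n$ given $\Omega$, and that the binary vector $V^n$ differs from $S^n$ in at most $np$ places on average. In the application, $V^n$ is the interference that the uninformed encoders face. Define
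\begin{gather*}
T^n=V^n\oplus Z^n,\qquad \Delta=n\ln2-\mH(T^n|\Omega,A^n),\\
G_i=(\Omega,A_{\sim i},T_{\sim i}),\qquad \zeta_i=\E\big[(-1)^{V_i}\,\big|\,G_i\big].
\end{gather*}

\begin{definition}\label{def:beta}
A number $\beta\in(0,1)$ is \emph{admissible} if $\eta(\beta)<C<\ln(1+\beta)$. For such $\beta$, let $\sigma\in(0,1)$ solve $\phi(\sigma)=\eta(\beta)$, and put
\[
\kappa=\ln(1+\beta)-C,\qquad \omega=\sigma\phi'(\sigma),\qquad
g(x)=\frac{(\phi(x)-\eta(\beta))^+}{C-\eta(\beta)} .
\]
\end{definition}

The function $g$ is even and convex, with $g(0)=0$ and $g(1)=1$. Thus $\E g(\zeta_i)$ equals one if $V_i$ is determined by $G_i$, and zero if $V_i$ is uniform given $G_i$. Its average over $i$ will play the role of $\theta$. The first proposition shows what this average costs in total rate.

\begin{proposition}\label{prop:sum}
For every $\beta\in[0,1)$,
\begin{equation}\label{eq:dpc}
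\Delta\le 2np\,\eta'(\beta)+n\,(C-\ln(1+\beta))^+ .
\end{equation}
If $\beta$ is admissible, then
\begin{equation}\label{eq:sharp}
\Delta\le 2np\,\eta'(\beta)-\kappa\sum_{i=1}^n\E g(\zeta_i).
\end{equation}
\end{proposition}

The second proposition shows what the same quantity is worth to the uninformed encoders. For $t\in(0,1]$ and $x\in[0,1]$, define the \emph{$t$-split} of $x$ by
\begin{equation}\label{eq:split}
(\hat x,\check x)=\begin{cases}(x^{1/t},\,1), & x\ge\sigma^t,\\ (\sigma^{1-t}x,\ \sigma^{-t}x), & x<\sigma^t .\end{cases}
\end{equation}
Both entries lie in $[0,1]$, are nondecreasing in $x$, and vanish only at $x=0$. They satisfy $x=\hat x^{\,t}\check x^{\,1-t}$.

\begin{proposition}\label{prop:un}
Let $\beta$ be admissible, and let $\theta_i\in(0,1]$ satisfy $\theta_i\ge\E g(\zeta_i)$. Let $X^n$ be a binary vector independent of $(\Omega,V^n,A^n,Z^n)$, and let $(\hat x_i,\check x_i)$ be the $\theta_i$-split of $x_i=|\E(-1)^{X_i}|$. Then
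\begin{multline}\label{eq:un}
\mH(T^n\oplus X^n|\Omega,A^n)-\mH(T^n|\Omega,A^n)\\
\le\sum_{i=1}^n\Big\{\theta_i\,[C-\phi(\hat x_i)]+(1-\theta_i)\,\omega\,(1-\check x_i)\Big\}.
\end{multline}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}. The first term in braces is the rate of a state-free channel used for a fraction $\theta_i$ of the time. The second allows for some rate during the remaining time. The converse shows that input weight is always at least as valuable in the first term as in the second.

\subsection{Two Encoders}
Let encoder 1 be informed and encoder 2 uninformed, and put
\[
\Psi(\theta)=\theta\big[C-\phi\big((1-2p_2/\theta)^+\big)\big].
\]
This function is strictly increasing.

\begin{corollary}\label{cor:two}
With one informed encoder, one uninformed encoder and a uniform state, the capacity region of \eqref{eq:channel} is the union over $\theta\in(0,1]$ of the nonnegative pairs with
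\[
R_2\le\Psi(\theta),\qquad R_1+R_2\le F(\theta).
\]
It coincides with the inner bound of \cite[Theorem~1]{KL} under the weight constraints. For the BSC, with $\bar h(x)=h(\min\{x,1/2\})$, the two bounds are
\begin{subequations}
\begin{align}
R_2&\le\theta\big[\bar h\big(\epsilon+(1-2\epsilon)p_2/\theta\big)-h(\epsilon)\big],\\
R_1+R_2&\le\theta\big[\bar h(p_1/\theta)-h(\epsilon)\big].
\end{align}
\end{subequations}
\end{corollary}

\noindent\textbf{Proof:} Convexity of $\phi$ gives $\cC_0(q)=[0,\,C-\phi((1-2q)^+)]$, so the formula follows from Theorem~\ref{thm:main}. The inner bound of \cite{KL}, extended to infinite output alphabets by the usual quantization, is the closure of the pairs with
\begin{align*}
R_1&<\mI(U_1;Y,A|X_2,Q)-\mI(U_1;S|Q),\\
R_2&<\mI(X_2;Y,A|U_1,Q),\\
R_1+R_2&<\mI(U_1,X_2;Y,A|Q)-\mI(U_1;S|Q).
\end{align*}
Take $Q\sim$ Bernoulli$(\theta)$. Given $Q=0$, set $U_1=X_1=X_2=0$. Given $Q=1$, let $X_1,X_2,S$ be independent with $X_k\sim$ Bernoulli$(\min\{p_k/\theta,1/2\})$, and let $U_1=X_1\oplus S$. The three bounds become $F(\theta)$, $\Psi(\theta)$ and $F(\theta)$.

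\noindent\textit{Remarks:}
\begin{itemize}
\item Since $\theta^*$ is the only maximizer of $F$, the outer bound \eqref{eq:genie} is loose exactly when $p_1<p^*$ and $\Psi(\theta^*)<F(\theta^*)$.
\item For the BSC with $0<\epsilon<1/2$, the helper capacity is $\min\{F(\theta_h),\Psi(\theta_h)\}$. Here $\theta_h$ is the point of $[\theta^*,1]$ nearest to $(p_1-(1-2\epsilon)p_2)/\epsilon$.
\item For the same channel with $p_1,p_2\le1/2$, the uninformed encoder can reach its state-free capacity if and only if $p_1\ge\epsilon*p_2$. This is the binary counterpart of the condition $P_1\ge P_2+N$ in \cite{KL}.
\end{itemize}

\subsubsection{Numerical Example}
Take the BSC with $\epsilon=0.1$, $p_1=0.02$ and $p_2=0.0125$. Then $\theta^*\approx0.0721$ and $\theta_h=0.1$. The curved part of the boundary is traced by $\theta\in[\theta^*,\theta_h]$. The rates below are in units of $10^{-3}$ nats.
\begin{center}
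\begin{tabular}{c|cccc}
$\theta$ & $0.0721$ & $0.08$ & $0.09$ & $0.10$\\\hline
$R_1+R_2$ & $19.13$ & $18.98$ & $18.42$ & $17.53$\\
$R_2$ & $16.18$ & $16.65$ & $17.13$ & $17.53$
\end{tabular}
\end{center}
In these units the helper capacity is $17.53$, whereas \eqref{eq:genie} allows $19.13$.

\subsubsection{Asymptotic Analysis}
The ratio between \eqref{eq:genie} and the capacity can be arbitrarily large. Take the erasure channel with a fixed erasure probability $\delta\in(0,1)$, and let $p_1\to0$ with $p_2=p_1/\ln(1/p_1)$. Both $F(\theta^*)$ and $\Psi(1)=(1-\delta)h(p_2)$ are of order $p_1$, so \eqref{eq:genie} allows $R_2$ of that order. However, $F(\theta)=\theta[\bar h(p_1/\theta)-\delta\ln2]$ is nonnegative only if $\theta\le cp_1$, where $c$ depends only on $\delta$. Corollary~\ref{cor:two} then gives
\[
R_2\le cp_1\,\bar h\big(p_2/(cp_1)\big)=o(p_1).
\]

\section{Noiseless Case with a Common State}\label{sec:common}
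In this section $Y^n=X_1^n\oplus X_2^n\oplus S^n$, and both encoders know the uniform state $S^n$ non-causally. The messages are independent and the budgets are $p_1,p_2\in(0,1/2]$.

\subsection{The Capacity Region}

\begin{theorem}\label{thm:common}
The capacity region of the noiseless two-encoder binary MAC with a common uniform state is the set of nonnegative pairs satisfying
\begin{subequations}\label{eq:common}
\begin{align}
R_1&\le\E h(a_1),\\
R_2&\le\E h(a_2),\\
R_1+R_2&\le\E h(\max\{a_1,a_2\})
\end{align}
\end{subequations}
for some finitely supported random pair $(a_1,a_2)\in[0,1/2]^2$ with $\E a_1\le p_1$ and $\E a_2\le p_2$.
\end{theorem}

\noindent\textbf{Proof:} For fixed budgets $(a_1,a_2)$, let the encoder with the smaller budget ignore the state. Corollary~\ref{cor:two} with $\epsilon=0$, which is \cite[Corollary~2]{KL}, gives \eqref{eq:common} without the expectations. Each of the two dominant corners of \eqref{eq:common} is the average of the corresponding corners for fixed budgets, so time sharing achieves the region. The converse is in Appendix~\ref{app:common}.

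The state-free region has the same form, with $a_1*a_2$ in place of $\max\{a_1,a_2\}$.

\begin{corollary}
If $0<p_1,p_2<1/2$, the region of Theorem~\ref{thm:common} is strictly smaller than the capacity region with the state also known to the decoder.
\end{corollary}

\noindent\textbf{Proof:} With the state at the decoder, the pair with $R_1=h(p_1)$ and $R_1+R_2=h(p_1*p_2)$ is achievable. In \eqref{eq:common}, strict concavity shows that $R_1=h(p_1)$ forces $a_1=p_1$ almost surely. Then
\[
R_1+R_2\le\E h(\max\{p_1,a_2\})\le\E h(p_1*a_2)\le h(p_1*p_2).
\]
The last inequality is strict unless $a_2=p_2$ almost surely, and in that case the middle one is strict.

\subsection{Numerical Example}
Let $p_1=0.1$ and $p_2=0.2$, and let encoder 1 send at its largest rate $h(0.1)$. The largest $R_2$ is $0.175$ if only encoder 2 knows the state. It is $0.191$ if both encoders know it, and $0.248$ if the decoder knows it too. The middle value is attained by letting $a_2$ take the values $0$ and $1-e^{-h(0.1)}$.

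\section{Conclusions}\label{sec:concl}
We found the capacity region of the binary modulo-additive MAC with symmetric noise when the states are uniform and each is known to one encoder. The help that informed encoders can give to uninformed ones is described by a single number, the fraction of time in which they remove the states. We also found the capacity region for two encoders that share a uniform state over a noiseless channel.

Our converses need the states to be uniform. For a shared state, they do not determine the individual informed rates when there is noise or when there are more than two encoders. Corollary~\ref{cor:shared} then gives only the sum of those rates. We do not know whether taking turns in using the state remains optimal in these cases.

\appendix

\subsection{Achievability in Theorem~\ref{thm:main}}\label{app:ach}
All encoders are silent outside the first $\lfloor\theta n\rfloor$ channel uses. This divides the budgets by $\theta$ and multiplies the rates by $\theta$, so it suffices to treat $\theta=1$. Let $b=\min\{p,1/2\}$ and $h_Z=\mH(Z|A)=\ln2-C$, so that $F(1)=h(b)-h_Z$. After shrinking a nonzero $\bR$ slightly, we may assume that
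\[
R_\Sigma+h_Z+3\delta\le h(b)
\]
for some $\delta>0$. We may also assume that the uninformed encoders have codes of rates $\bR_\cU$ with vanishing error probability on the state-free MAC.

\subsubsection{Encoding}
The uninformed encoders use those codes. Let $\ell_j$ be the number of bits needed to write $W_j$, and put
\[
\ell_0=\lceil n(R(\cU)+h_Z+2\delta)/\ln2\rceil,\qquad \ell=\ell_0+\sum_{j\in\cI}\ell_j .
\]
Divide $\{1,\dots,\ell\}$ into a block of length $\ell_0$ and blocks of lengths $\ell_j$. Let $e_j(W_j)\in\{0,1\}^\ell$ contain $W_j$ in block $j$ and zeros elsewhere. Draw a binary $\ell\times n$ matrix $\mathbf H$ and vectors $d_j\in\{0,1\}^\ell$ independently and uniformly. Encoder $j$ sends a vector $x$ of weight at most $nb$ such that
\[
\mathbf H(x\oplus S_j^n)\oplus d_j=e_j(W_j).
\]
If there is none, it sends zero.

For a fixed state, the left sides for different $x$ are uniform and pairwise independent. There are $e^{nh(b)-o(n)}$ candidates, and $\ell\ln2\le n(h(b)-\delta)+O(1)$. By Chebyshev's inequality, encoding fails with probability at most $e^{-n\delta+o(n)}$.

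\subsubsection{Decoding and Probability of Error}
Let $Y_0^n=Z^n\oplus\bigoplus_{k\in\cU}X_k^n$. This is the output of the state-free MAC, and it is independent of $\mathbf H$. If encoding succeeds, then
\begin{equation}\label{eq:syn}
\mathbf HY^n\oplus\bigoplus_{j\in\cI}d_j=\mathbf HY_0^n\oplus\bigoplus_{j\in\cI}e_j(W_j).
\end{equation}
By the law of large numbers, with probability tending to one $Z^n$ belongs to the set
\[
\{z:\Pr(Z^n=z|A^n)\ge e^{-n(h_Z+\delta)}\}.
\]
In that event $Y_0^n$ lies in a list of size $O(e^{n(R(\cU)+h_Z+\delta)})$ that is determined by $A^n$ and the codebooks. The first block of \eqref{eq:syn} gives the decoder $\ell_0$ random parity checks of $Y_0^n$. Some other member of the list satisfies them with probability $O(e^{-n\delta})$.

The decoder thus recovers $Y_0^n$. It obtains the uninformed messages from the state-free decoder and the informed messages from \eqref{eq:syn}. The error probability averaged over $\mathbf H$ and the $d_j$ tends to zero, so it does for some fixed choices.

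\subsection{Proofs of Propositions~\ref{prop:sum} and \ref{prop:un}}\label{app:props}
We use two identities. The first is the telescoping identity behind the Csisz\'ar sum formula \cite{EK}, which also holds with any further conditioning:
\begin{equation}\label{eq:tele}
\mH(P^n)-\mH(Q^n)=\sum_{i=1}^n\big[\mH(P_i|P^{i-1},Q_{i+1}^n)-\mH(Q_i|P^{i-1},Q_{i+1}^n)\big].
\end{equation}
For the second, let $B$ be a bit, let $(B,U)$ be independent of $(A_i,Z_i)$, and let $m=\E[(-1)^B|U]$. Then
\begin{equation}\label{eq:bit}
\mH(B|U,A_i)=\ln2-\E\eta(m),\qquad \mH(B\oplus Z_i|U,A_i)=\ln2-\E\phi(m).
\end{equation}
We also need a suitable less noisy channel. It is supplied by the following lemma, proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:up}
Let $\beta$ be admissible. There is $y_1\in(0,1)$ such that $\tilde\phi(x)=\E\,\eta(\max\{A,y_1\}\,x)$ satisfies
\[
\tilde\phi(1)=\ln(1+\beta),\qquad \tilde\phi(x)-\phi(x)\ge\kappa\,g(x)\quad\text{for }-1\le x\le1 .
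\]
\end{lemma}

\subsubsection{Proof of \eqref{eq:dpc}}
Let $\eta_\beta$ equal $\eta$ on $[-\beta,\beta]$ and follow the tangent lines at $\pm\beta$ outside that interval. Then $\eta_\beta\le\eta$, the function $\eta_\beta$ is $\eta'(\beta)$-Lipschitz, and $\eta_\beta(1)=\ln(1+\beta)$ by \eqref{eq:tangent}. The even function $\phi-\eta_\beta$ is nonpositive on $[0,\beta]$ and convex on $[\beta,1]$. It is therefore at most $c_\beta=(C-\ln(1+\beta))^+$.

Let $m_i$ and $\bar m_i$ be the conditional means of $(-1)^{V_i}$ and $(-1)^{S_i}$ given $(\Omega,A_{\sim i},S^{i-1},T_{i+1}^n)$. Then
\begin{align*}
\Delta&=\mH(S^n|\Omega,A^n)-\mH(T^n|\Omega,A^n)\\
&\stackrel{(a)}{=}\sum_i\E[\phi(m_i)-\eta(\bar m_i)]\\
&\stackrel{(b)}{\le}nc_\beta+\eta'(\beta)\sum_i\E|m_i-\bar m_i|\\
&\stackrel{(c)}{\le}nc_\beta+2np\,\eta'(\beta),
\end{align*}
where:\\
$(a)$ uses \eqref{eq:tele} and \eqref{eq:bit};\\
$(b)$ uses $\phi\le\eta_\beta+c_\beta$, $\eta\ge\eta_\beta$ and the Lipschitz bound;\\
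$(c)$ uses $\E|m_i-\bar m_i|\le2\Pr(V_i\ne S_i)$.

\subsubsection{Proof of \eqref{eq:sharp}}
Let $\tilde A_i=\max\{A_i,y_1\}$. Write $Z_i=\tilde Z_i\oplus Z_i'$, where the two bits are independent given $A_i$ and
\[
\E[(-1)^{\tilde Z_i}|A_i]=\tilde A_i,\qquad \E[(-1)^{Z_i'}|A_i]=A_i/\tilde A_i .
\]
The triples $(A_i,\tilde Z_i,Z_i')$ are taken i.i.d.\ and independent of $(\Omega,S^n,V^n)$. Put $\tilde T^n=V^n\oplus\tilde Z^n$. The channel with reliability $\tilde A$ has capacity $\ln(1+\beta)$, so \eqref{eq:dpc} for that channel gives
\begin{equation}\label{eq:tilde}
n\ln2-\mH(\tilde T^n|\Omega,A^n)\le2np\,\eta'(\beta).
\end{equation}

Now let $U_i=(\Omega,A_{\sim i},T^{i-1},\tilde T_{i+1}^n)$ and $m_i=\E[(-1)^{V_i}|U_i]$. We obtain $G_i$ from $U_i$ by adding further noise, so $V_i\to U_i\to G_i$ is a Markov chain and $\zeta_i=\E[m_i|G_i]$. Hence
\begin{align*}
\mH(T^n|\Omega,A^n)-\mH(\tilde T^n|\Omega,A^n)
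&\stackrel{(a)}{=}\sum_i\E[\tilde\phi(m_i)-\phi(m_i)]\\
&\stackrel{(b)}{\ge}\kappa\sum_i\E g(m_i)
\stackrel{(c)}{\ge}\kappa\sum_i\E g(\zeta_i),
\end{align*}
where $(a)$ uses \eqref{eq:tele} and \eqref{eq:bit}, $(b)$ is Lemma~\ref{lem:up}, and $(c)$ is Jensen's inequality. Together with \eqref{eq:tilde}, this proves \eqref{eq:sharp}.

\subsubsection{Proof of \eqref{eq:un}}
Complementing a coordinate of $X^n$ changes neither side. We may thus assume that $x_i=1-2\Pr(X_i=1)$. Let
\[
U_i=(\Omega,A_{\sim i},T^{i-1}\oplus X^{i-1},T_{i+1}^n),
\]
and let $m_i$ and $\bar m_i$ be the conditional means of $(-1)^{V_i}$ and $(-1)^{V_i\oplus X_i}$ given $U_i$. By \eqref{eq:tele} and \eqref{eq:bit}, the left side of \eqref{eq:un} equals $\sum_iD_i$, where $D_i=\E[\phi(m_i)-\phi(\bar m_i)]$.

The variable $U_i$ is a function of $(G_i,X^n)$. Independence of $X^n$ gives $\E[(-1)^{V_i}|G_i,X^n]=\zeta_i$. Therefore $m_i-\bar m_i=2\E[\zeta_iX_i|U_i]$, and
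\begin{equation}\label{eq:means}
m_i=\E[\zeta_i|U_i],\qquad \E|m_i-\bar m_i|\le(1-x_i)\,\E|\zeta_i| .
\end{equation}
Fix $i$, drop the index, and write $t=\theta_i$. We show that $D$ is at most the corresponding term of \eqref{eq:un}.

If $x=1$, then $D=0$. If $x=0$, Jensen's inequality and the definition of $g$ give
\[
D\le\E\phi(\zeta)\le tC+(1-t)\phi(\sigma)\le tC+(1-t)\omega,
\]
as required.

Suppose that $0<x<1$, and put $s=\hat x\in(0,1)$. Define even functions $B$ and $\Gamma$ that vanish on $[-s,s]$ and, for $y>s$, equal
\[
B(y)=\phi(y)-\phi(s)-\phi'(s)(y-s),\qquad
\Gamma(y)=\phi(y)-\phi(s)-s\phi'(s)\ln\frac ys .
\]
The function $B$ is convex and nonnegative, and $\phi-B$ is $\phi'(s)$-Lipschitz. By \eqref{eq:means},
\begin{equation}\label{eq:Dbound}
D\le\E\big[B(\zeta)+\phi'(s)(1-x)|\zeta|\big]\le\E\Gamma(\zeta)+s\phi'(s)\ln\frac1x .
\end{equation}
The second inequality holds pointwise in $y=|\zeta|$. For $y\le s$ it says that $(1-x)y\le s\ln(1/x)$, and for $y>s$ it says that $s-xy\le s\ln(s/(xy))$. Both follow from $1-z\le\ln(1/z)$.

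On $[0,1]$, regard $\Gamma(y)$ as a function of $\phi(y)$. Its derivative is $\big(1-s\phi'(s)/(y\phi'(y))\big)^+$, which is nonnegative and nondecreasing. For $y\ge\sigma$ we have $\phi(y)=g(y)\phi(1)+(1-g(y))\phi(\sigma)$, and for $y\le\sigma$ we have $g(y)=0$. Convexity and monotonicity therefore give
\[
\Gamma(y)\le g(y)\Gamma(1)+(1-g(y))\Gamma(\sigma),\qquad 0\le y\le1 .
\]
Since $\E g(\zeta)\le t$ and $\Gamma(1)\ge\Gamma(\sigma)$, we get $\E\Gamma(\zeta)\le t\Gamma(1)+(1-t)\Gamma(\sigma)$. Substituting this and $x=s^t\check x^{1-t}$ into \eqref{eq:Dbound} yields
\[
D\le t\Big[\Gamma(1)+s\phi'(s)\ln\frac1s\Big]+(1-t)\Big[\Gamma(\sigma)+s\phi'(s)\ln\frac1{\check x}\Big].
\]
The first bracket equals $C-\phi(\hat x)$. By \eqref{eq:split}, either $\check x=1$ and $s\ge\sigma$, or $s=\sigma\check x$. In both cases the second bracket equals $\phi(\sigma)-\phi(\sigma\check x)$, which is at most $\omega(1-\check x)$ by convexity. This proves \eqref{eq:un}.

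\subsection{Converse for Theorem~\ref{thm:main}}\label{app:conv}

\subsubsection{Reduction to One Code}
Given a code, choose $j\in\cI$ with $p_j=p$. Let $\Omega$ consist of all informed messages and all states other than $S_j^n$. Put
\[
V^n=\bigoplus_{l\in\cI}(X_l^n\oplus S_l^n),\qquad S^n=V^n\oplus X_j^n .
\]
Then $S^n$ is the sum of $S_j^n$ and a function of $\Omega$, so it is uniform given $\Omega$. It differs from $V^n$ in at most $np$ places. Propositions~\ref{prop:sum} and \ref{prop:un} thus apply.

For $\cB\subseteq\cU$, let $X_\cB^n=\bigoplus_{k\in\cB}X_k^n$. The uninformed messages are independent of $(\Omega,A^n,T^n)$, so
\begin{align*}
\mI(W_{\cI\cup\cU};Y^n|A^n)&\le n\ln2-\mH(Y^n|\Omega,A^n,W_\cU)=\Delta,\\
\mI(W_\cB;Y^n|\Omega,A^n,W_{\cU\setminus\cB})&=\mH(T^n\oplus X_\cB^n|\Omega,A^n)-\mH(T^n|\Omega,A^n)=:\Delta_\cB .
\end{align*}
Take a nonzero achievable rate vector and multiply it by any factor in $(0,1)$. Call the result $\bR$. By Fano's inequality, some code satisfies
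\begin{equation}\label{eq:fano}
0<nR_\Sigma<\Delta,\qquad nR(\cB)\le\Delta_\cB\quad\text{for all }\cB\subseteq\cU .
\end{equation}
The set $\cR$ contains $0$. It is closed, because the conditions \eqref{eq:region} are closed for $\theta>0$ and force $\bR\to0$ as $\theta\to0$. It therefore suffices to prove that $\bR\in\cR$.

\subsubsection{Choice of $\theta$}
Apply \eqref{eq:dpc} with $\beta=(1-2p/\theta^*)^+$. If $\theta^*<1$, then $\ln(1+\beta)=C$, and if $\theta^*=1$, then $\ln(1+\beta)\le C$. In both cases \eqref{eq:F} gives $\Delta\le nF(\theta^*)$, so $R_\Sigma<F(\theta^*)$.

Let $\theta$ be the largest number in $[\theta^*,1]$ with $F(\theta)\ge R_\Sigma$. It remains to prove \eqref{eq:regionA}. If $\theta=1$, this follows by giving $V^n$ to the decoder, which leaves the state-free MAC.

Suppose that $\theta<1$. Then $F(\theta)=R_\Sigma>0$ and $\theta>\theta^*$. From now on let $\beta=1-2p/\theta$. The two facts just stated give $\eta(\beta)<C$ and $\beta>e^C-1$, so $\beta$ is admissible. By \eqref{eq:F}, \eqref{eq:fano} and \eqref{eq:sharp},
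\[
2p\,\eta'(\beta)-\kappa\theta=R_\Sigma<2p\,\eta'(\beta)-\frac\kappa n\sum_i\E g(\zeta_i).
\]
Since $\kappa>0$, we can choose $\theta_i\in(0,1]$ with
\begin{equation}\label{eq:thetas}
\theta_i\ge\E g(\zeta_i),\qquad\sum_i\theta_i\le n\theta .
\end{equation}

\subsubsection{A Supporting Hyperplane}
Let $\bq=\bp_\cU/\theta$. Let $\gamma$ be the largest number in $[0,1]$ for which $\br=\gamma\bR_\cU/\theta$ belongs to $\cC_0(\bq)$. We assume that $\gamma<1$ and derive a contradiction.

The point $(\br,\bq)$ is on the boundary of the closed convex set
\[
\cE=\{(\br',\bq'):\ \bq'\ge0,\ \br'\le\br''\text{ for some }\br''\in\cC_0(\bq')\}.
\]
Hence there are vectors $\mu$ and $\lambda$, not both zero, such that
\[
\mu\cdot\br'-\lambda\cdot\bq'\le J:=\mu\cdot\br-\lambda\cdot\bq\qquad\text{for all }(\br',\bq')\in\cE .
\]
Decreasing $\br'$ or increasing $\bq'$ keeps a point in $\cE$, so $\mu,\lambda\ge0$. Since $(0,0)\in\cE$, we have $J\ge0$. Moreover, $\mu\cdot\br>0$. Otherwise we would have $\lambda=0$, $J=0$ and $\mu\ne0$, although $\cC_0(\bq)$ contains a vector with positive entries.

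Number the uninformed encoders so that $\mu_1\ge\mu_2\ge\cdots$, and let $K$ be the last index with $\mu_K>0$. Put $\nu_k=\mu_k-\mu_{k+1}$, with $\mu_{|\cU|+1}=0$, and $[k]=\{1,\dots,k\}$. For $\ba\in[0,1/2]^\cU$, define
\[
x_k(\ba)=\prod_{l\le k}(1-2a_l),\qquad
\cL(\ba)=\sum_k\nu_k\,[C-\phi(x_k(\ba))]-\lambda\cdot\ba .
\]
The successive decoding corner point, whose sum over $[k]$ is $C-\phi(x_k(\ba))$ for every $k$, belongs to $\cC_0(\ba)$. Hence
\begin{equation}\label{eq:LJ}
\cL(\ba)\le J\qquad\text{for all }\ba\in[0,1/2]^\cU .
\end{equation}

\subsubsection{A Lower Bound on $\lambda$}
We claim that
\begin{equation}\label{eq:price}
\lambda_k\ge2\omega\mu_k\qquad\text{for all }k\in\cU .
\end{equation}
Let $\ba$ be a random vector that shows $\br\in\cC_0(\bq)$ in Definition~\ref{def:clean}. Then
\[
J=\sum_k\nu_k\,r([k])-\lambda\cdot\bq\le\E\cL(\ba)\le J .
\]
Equality holds throughout. Thus every point in the support of $\ba$ maximizes $\cL$. Since $\nu_K>0$, we also have
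\[
C-\E\phi(x_K(\ba))=r([K])\le R_\Sigma/\theta=C-\phi(\sigma).
\]
Some maximizer of $\cL$ therefore has $x_1\ge\dots\ge x_K\ge\sigma$. At that point $a_k<1/2$ for $k\le K$, so the right derivative of $\cL$ in $a_k$ is nonpositive. With $\phi'(1)$ read as a left derivative and terms with $\nu_l=0$ omitted, this gives
\[
\lambda_k\ge\sum_{l=k}^K\nu_l\,\frac{2x_l\phi'(x_l)}{1-2a_k}\ge2\omega\sum_{l=k}^K\nu_l=2\omega\mu_k .
\]
For $k>K$, \eqref{eq:price} is trivial.

\subsubsection{Bounding the Uninformed Rates}
Fix a time $i$, and let $\ba_i$ have entries $a_{k,i}=\min\{\Pr(X_{k,i}=0),\Pr(X_{k,i}=1)\}$. The uninformed inputs are independent, so $|\E(-1)^{X_{[k],i}}|=x_k(\ba_i)$. Let $(\hat x_k,\check x_k)$ be the $\theta_i$-split of this number, with $\hat x_0=\check x_0=1$. Both sequences are nonincreasing in $k$. Define $\hat\ba,\check\ba\in[0,1/2]^\cU$ by
\[
1-2\hat a_k=\hat x_k/\hat x_{k-1},\qquad 1-2\check a_k=\check x_k/\check x_{k-1},
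\]
and set $\hat a_k=\check a_k=0$ if $x_{k-1}(\ba_i)=0$. Then $x_k(\hat\ba)=\hat x_k$ and $x_k(\check\ba)=\check x_k$.

When $x_{k-1}(\ba_i)>0$, we have $1-2a_{k,i}=(1-2\hat a_k)^{\theta_i}(1-2\check a_k)^{1-\theta_i}$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\theta_i\hat a_k+(1-\theta_i)\check a_k\le a_{k,i},
\end{equation}
and this is trivial when $x_{k-1}(\ba_i)=0$. It follows that
\begin{align*}
\sum_k\nu_k\Big\{\theta_i[C-\phi(\hat x_k)]&+(1-\theta_i)\omega(1-\check x_k)\Big\}\\
&\stackrel{(a)}{\le}\theta_i(J+\lambda\cdot\hat\ba)+(1-\theta_i)\sum_k2\omega\mu_k\check a_k\\
&\stackrel{(b)}{\le}\theta_iJ+\lambda\cdot\ba_i,
\end{align*}
where:\\
$(a)$ uses \eqref{eq:LJ} and $1-\check x_k\le2\sum_{l\le k}\check a_l$;\\
$(b)$ uses \eqref{eq:price} and \eqref{eq:amgm}.

Now apply Proposition~\ref{prop:un} to each $X_{[k]}^n$, and sum the last bound over $i$. By \eqref{eq:fano}, \eqref{eq:thetas} and the weight constraints,
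\[
\mu\cdot\bR_\cU=\sum_k\nu_kR([k])\le\frac1n\sum_k\nu_k\Delta_{[k]}
\le\theta J+\lambda\cdot\bp_\cU=\theta\,\mu\cdot\br=\gamma\,\mu\cdot\bR_\cU .
\]
Since $\mu\cdot\br>0$, this contradicts $\gamma<1$. Hence \eqref{eq:regionA} holds and $\bR\in\cR$.

\subsection{Proof of Lemma~\ref{lem:up}}\label{app:lemma}
For $0<y<1$, define
\[
L=\ln\frac{1+y}{1-y},\qquad M=y\eta'(y)=\frac{yL}2,\qquad w=\frac{y^2}{1-y^2},\qquad
r=\frac wM=\frac{\sinh L}{L},\qquad \chi=\frac{M}{1+r}.
\]
The functions $M$ and $r$ increase with $y$, and $r\to1$ as $y\to0$. We write a dot for the derivative with respect to $c=\eta(y)$. From $y\,dc/dy=M$, $y\,dM/dy=M+w$ and $y\,dw/dy=2w(1+w)$, we obtain
\begin{equation}\label{eq:odes}
\dot M=1+r,\qquad \dot r=(1+r)\Lambda,\qquad \dot\chi=1-\Lambda\chi,\qquad
\text{where }\ \Lambda=\frac rM\cdot\frac{1+(2M-1)r}{1+r}.
\end{equation}

\subsubsection{A Scalar Inequality}
We first prove that
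\begin{equation}\label{eq:scalar}
\chi(y)\ge f(c):=c-\eta(e^c-1).
\end{equation}
By \eqref{eq:tangent}, $f(c)=(2-e^c)\,\eta'(e^c-1)$. Hence $\dot f=1-Nf$, where $N=1/(2e^{-c}-1)$. Suppose we know that $\Lambda\le N$. Then $\dot\chi-\dot f\ge-N(\chi-f)$, so $(\chi-f)\exp\int_0^cN$ is nondecreasing. It tends to zero as $c\to0$, and \eqref{eq:scalar} follows. We prove $\Lambda\le N$ in two cases.

\emph{Case $M\le1$.} We have
\[
1+(2M-1)r-M(1+r)=(M-1)(r-1)\le0 .
\]
Thus $\Lambda\le r$, at this $y$ and at every smaller one. By \eqref{eq:odes}, the derivative of $\ln(1+1/r)$ with respect to $c$ is $-\Lambda/r\ge-1$. Integrating from $0$ gives $1+1/r\ge2e^{-c}$. Hence $\Lambda\le r\le N$.

\emph{Case $M>1$.} Put $v=e^{-L}$, so that $y=(1-v)/(1+v)$ and $4w=(1-v)^2/v$. The last factor of $\Lambda$ is a weighted average of $1$ and $2M-1$, so it is at most $2M-1$. Therefore
\[
\frac1\Lambda\ge\frac{M^2}{w(2M-1)}=\frac1{4w}\Big(2M+1+\frac1{2M-1}\Big)\ge vL+v+\frac vL .
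\]
The last step uses $2M/(4w)=vL/(1-v^2)$, $1/(4w)\ge v$ and $2M-1\le L$.

On the other hand, $\ln2-c=h(v/(1+v))=\ln(1+v)+z$, where $z=vL/(1+v)<1/2$. Since $e^z\le1+z+\frac23z^2$ on $[0,1/2]$,
\[
\frac1N=(1+v)e^z-1\le vL+v+\frac23v^2L^2\le vL+v+\frac vL .
\]
Here we used $\frac23L^3e^{-L}\le18e^{-3}<1$. Thus $\Lambda\le N$ in this case too.

\subsubsection{Raising the Low Reliabilities}
For $0\le y\le1$, let $\phi_y(x)=\E\,\eta(\max\{A,y\}\,x)$ and $C_y=\phi_y(1)$. The function $C_y$ is continuous and nondecreasing, with $C_0=C$ and $C_1=\ln2$. Choose $y_1\in(0,1)$ with $C_{y_1}=\ln(1+\beta)$. Fix $x\in(0,1]$. For $0<y\le y_1$ we have the following three inequalities.

First, $\dot M=1+r$ is increasing, so $M(y)-M(xy)\le(1+r(y))[\eta(y)-\eta(xy)]$. That is,
\begin{equation}\label{eq:one}
1-\frac{M(xy)}{M(y)}\le\frac{\eta(y)-\eta(xy)}{\chi(y)} .
\end{equation}

Second, the function $c\mapsto\eta(e^c-1)$ is convex and vanishes at zero, so its ratio to $c$ is nondecreasing. Also $\eta(y)\le C_y\le\ln(1+\beta)$. By \eqref{eq:scalar},
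\begin{equation}\label{eq:two}
\frac{\chi(y)}{\eta(y)}\ge1-\frac{\eta(\beta)}{\ln(1+\beta)}\ge\frac{C_y-\eta(\beta)}{C_y}.
\end{equation}

Third, $\eta$ is a power series with nonnegative coefficients, so $\ln\eta(z)$ is convex in $\ln z$. Hence $\eta(xz)/\eta(z)$ is nonincreasing in $z$. Applying this with $z=\max\{A,y\}\ge y$ gives
\begin{equation}\label{eq:three}
C_y-\phi_y(x)\ge C_y\,\frac{\eta(y)-\eta(xy)}{\eta(y)} .
\end{equation}

Combining \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}, we obtain
\begin{equation}\label{eq:mono}
\Big(1-\frac{M(xy)}{M(y)}\Big)\big(C_y-\eta(\beta)\big)\le C_y-\phi_y(x).
\end{equation}
Consider the ratio $(C_y-\phi_y(x))/(C_y-\eta(\beta))$ for $y\in[0,y_1]$. Its numerator and denominator are Lipschitz, and the denominator is at least $C-\eta(\beta)>0$. For almost every $y$, their derivatives are
\[
\Pr(A<y)\,\frac{M(y)-M(xy)}{y}\qquad\text{and}\qquad\Pr(A<y)\,\frac{M(y)}{y},
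\]
respectively. By \eqref{eq:mono}, the ratio is nonincreasing. Comparing $y=y_1$ with $y=0$ gives
\[
\frac{\tilde\phi(x)-\eta(\beta)}{C+\kappa-\eta(\beta)}\ge\frac{\phi(x)-\eta(\beta)}{C-\eta(\beta)},
\qquad\text{that is,}\qquad
\tilde\phi(x)-\phi(x)\ge\kappa\,\frac{\phi(x)-\eta(\beta)}{C-\eta(\beta)} .
\]
Since also $\tilde\phi\ge\phi$, we have $\tilde\phi(x)-\phi(x)\ge\kappa g(x)$. Both sides are even and vanish at $x=0$, so the lemma follows.

\subsection{Converse for Theorem~\ref{thm:common}}\label{app:common}
Fix $\mu>1$ and $\lambda_1,\lambda_2\ge0$, and define
\[
J=\max\Big\{\mu\ln\big(1+e^{-\lambda_1/\mu}\big),\ \ (\mu-1)\ln\big(1+e^{-\lambda_1/(\mu-1)}\big)+\ln\big(1+e^{-\lambda_2}\big)\Big\}.
\]

\subsubsection{A Single-Letter Inequality}
We claim that, for any joint law of bits $(S,X_1,X_2)$ and $Y=S\oplus X_1\oplus X_2$,
\begin{equation}\label{eq:single}
\mu\mH(X_1|S,X_2)+\mH(S)-\mH(Y)-\lambda_1\E X_1-\lambda_2\E X_2\le J .
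\end{equation}
Let $\pi$ be the law of $Y$, let $t=e^{-\lambda_1/\mu}$, and put
\[
\Phi(v)=\big(\pi(v)^{1/\mu}+t\,\pi(v\oplus1)^{1/\mu}\big)^\mu .
\]
We use Gibbs' inequality $\mH(B)+\E u(B)\le\ln\sum_be^{u(b)}$ twice. Applied to $X_1$ given $(S,X_2)$, it gives
\[
\mu\mH(X_1|S,X_2)+\E\ln\pi(Y)-\lambda_1\E X_1\le\E\ln\Phi(S\oplus X_2).
\]
Applied next to $S$, it bounds the left side of \eqref{eq:single} by
\[
\ln\sum_s\max\big\{\Phi(s),e^{-\lambda_2}\Phi(s\oplus1)\big\}
=\ln\max\Big\{\Phi(0)+\Phi(1),\ (1+e^{-\lambda_2})\max_v\Phi(v)\Big\}.
\]
Minkowski's inequality gives $\Phi(0)+\Phi(1)\le(1+t)^\mu$. H\"older's inequality gives $\Phi(v)\le(1+t^{\mu/(\mu-1)})^{\mu-1}$. This proves \eqref{eq:single}.

\subsubsection{Bounding the Rates}
For a sequence of codes with vanishing error probability, let $U_i=(W_2,Y^{i-1},S_{i+1}^n)$. Fano's inequality gives
\begin{align*}
nR_1-o(n)&\le\mH(Y^n|W_2,S^n)\stackrel{(a)}{\le}\sum_i\mH(X_{1,i}|U_i,S_i,X_{2,i}),\\
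nR_2-o(n)&\le n\ln2-\mH(Y^n|W_2)\stackrel{(b)}{=}\sum_i\big[\mH(S_i|U_i)-\mH(Y_i|U_i)\big],
\end{align*}
where:\\
$(a)$ uses the chain rule and the fact that $X_{2,i}$ is a function of $(W_2,S^n)$;\\
$(b)$ uses $\mH(S^n|W_2)=n\ln2$ and \eqref{eq:tele}.\\
Applying \eqref{eq:single} given each value of $U_i$ and averaging, we obtain
\begin{equation}\label{eq:weighted}
\mu R_1+R_2-\lambda_1p_1-\lambda_2p_2\le J .
\end{equation}

\subsubsection{Comparison with the Region}
Consider the quadruples $(R_1,R_2,p_1,p_2)$ allowed by \eqref{eq:common}, with arbitrary nonnegative budgets, together with all those obtained by decreasing the rates. They form a closed convex set $\cE$. If an achievable quadruple lay outside $\cE$, some functional $\mu_1R_1+\mu_2R_2-\lambda_1p_1-\lambda_2p_2$ with nonnegative coefficients would be strictly larger there than its supremum over $\cE$. The rates in $\cE$ are bounded above, so this persists after small increases of $\mu_1$ and $\mu_2$. By symmetry and scaling, we may assume that $\mu_1=\mu>1=\mu_2$.

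The corner points for fixed $(a_1,a_2)\in[0,1/2]^2$ show that the supremum over $\cE$ is at least
\[
(\mu-1)h(a_1)+h(\max\{a_1,a_2\})-\lambda_1a_1-\lambda_2a_2 .
\]
For $\alpha>0$ and $\lambda\ge0$, the maximum of $\alpha h(a)-\lambda a$ over $[0,1/2]$ is $\alpha\ln(1+e^{-\lambda/\alpha})$. Taking $a_2=0$ thus yields the first term of $J$, and using $h(\max\{a_1,a_2\})\ge h(a_2)$ yields the second. The supremum is therefore at least $J$, which contradicts \eqref{eq:weighted}. This completes the proof.

\end{document}
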